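# Semismooth Newton methods with envelope line search for $\ell_1$ Tikhonov regularization need order $\kappa^2$ steps in the worst case

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the global complexity of the damped semismooth Newton method for $\ell_1$-penalized least squares problems with $\mu I\le K^\top K\le LI$ and large $\kappa=L/\mu$. If the parameter $\gamma$ of the shrinkage equation satisfies $\gamma<1/L$ or $\gamma>1/\mu$, the forward-backward envelope or its negative is a strongly convex merit functional. We prove that for every such $\gamma$, both the Armijo rule and exact line search on this functional can require $\Omega(\kappa^2\log(1/\mathrm{tol}))$ Newton steps to reach a relative error $\mathrm{tol}\le1/\kappa$. This order is sharp for $\gamma=1/(2L)$ and $\gamma=2/\mu$. In the worst case over all dimensions, the method is therefore slower than iterative soft thresholding by a factor of order $\kappa$. The lower bound also holds for every constant damping parameter when $\gamma<1/L$, and for the dual Newton iteration inside augmented Lagrangian solvers for the Lasso.

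## 1. Introduction

This paper asks how many damped Newton steps it takes to solve

$$\min_{u\in\mathbb R^n}\ \tfrac12\|Ku-f\|^2+\sum_{k=1}^n w_k|u_k|, \tag{1}$$

where $w_k>0$ and $M:=K^\top K$ satisfies $\mu I\le M\le LI$ with $\mu>0$. We write $\kappa=L/\mu$ and denote the minimizer by $\hat u$. When (1) comes from the sparse regularization of an ill-posed equation [4], both $n$ and $\kappa$ grow as the discretization is refined. We therefore seek estimates in terms of $\kappa$ that are uniform in $n$.

Such estimates are classical for first-order methods. Iterative soft thresholding (ISTA) with step size $1/L$ contracts by the factor $1-1/\kappa$. It reaches a relative error $\mathrm{tol}\le 1/\kappa$ in $O(\kappa\log(1/\mathrm{tol}))$ steps, and acceleration replaces $\kappa$ by $\sqrt\kappa$ [13].

Griesse and Lorenz [6] applied a semismooth Newton method to the optimality condition

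$$F(u):=u-S_{\gamma w}\big(u+\gamma K^\top(f-Ku)\big)=0, \tag{2}$$

where $S_{\gamma w}$ is soft thresholding and $\gamma>0$ is arbitrary. Hans and Raasch [7] showed that full steps may cycle, and passed to the damped iteration

$$u^{(j+1)}=u^{(j)}+t_jd^{(j)}. \tag{3}$$

They proved global convergence for an Armijo rule based on norms of $F$, under a hypothesis on the accumulation point. In [8] they removed this hypothesis by modifying the direction. Neither result gives a dimension-free rate.

The unmodified directions can be damped without such a hypothesis when $\gamma\notin[1/L,1/\mu]$. For $\gamma<1/L$, they are Newton directions of the strongly convex forward-backward envelope of Patrinos and Bemporad [15, 16]. For $\gamma>1/\mu$, the negative envelope is a strongly convex dual functional, of the kind used for the line search in [9, 17]. The standard analysis of damped Newton methods then gives $O(\kappa^2\log(1/\mathrm{tol}))$ steps for well-chosen $\gamma$.

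This bound is worse than that of ISTA, although every step solves a linear system. One may suspect that it is an artifact of the proof. The proof allows an arbitrary Hessian at each iterate, whereas all Newton matrices of (2) are assembled from one matrix $M$.

We show that it is not an artifact. Let

$$\Lambda:=\max\{\gamma L,\ 1/(\gamma\mu)\}.$$

For large $\kappa$ and every $\gamma\notin[1/L,1/\mu]$, the Armijo rule and exact line search on the envelope can need

$$c\,\kappa^{3/2}\Lambda^{1/2}\log(1/\mathrm{tol})\ \ge\ c\,\kappa^2\log(1/\mathrm{tol})$$

steps (Theorem 5.4). The examples have constant weights, $F$ is differentiable at all iterates concerned, and the behavior persists under sufficiently small perturbations. For $\gamma=1/(2L)$ and $\gamma=2/\mu$, this determines the worst-case complexity up to constants (Corollary 5.5). For $\gamma<1/L$, no constant damping parameter does better (Theorem 5.6). We assume exact arithmetic and allow arbitrary starting vectors. Line searches on norms of $F$ are not treated.

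The closest negative results known to us are the cycles of the undamped method [2, 7], a lower bound of $n$ iterations for the Harker–Pang line search [5], the mesh-dependent iteration counts of primal-dual active set methods [14], and the exponential length of Lasso paths [10]. We know of no earlier bound showing that damped semismooth Newton methods can depend more strongly on $\kappa$ than ISTA does. We borrow two general ideas. Prescribing the iterates first and fitting a problem to them afterwards follows Cartis, Gould and Toint [3]. Spending a new coordinate on each step is familiar from oracle lower bounds [12].

Section 2 collects the properties of the envelope and the upper bound. Section 3 shows how coefficients that pass through zero can steer the Newton directions. Section 4 uses this to build a slow iteration with constant step size. Section 5 makes the line search return that step size and proves the main results.

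## 2. The damped semismooth Newton method and its basic properties

Until Theorem 5.4 we assume that

$$\gamma\le\frac1{2L}\quad(\varsigma:=1)\qquad\text{or}\qquad\gamma\ge\frac2\mu\quad(\varsigma:=-1). \tag{4}$$

In particular, $\Lambda\ge2\kappa$.

### 2.1. Newton points and the envelope

Put $r(u)=K^\top(f-Ku)$ and $s(u)=u+\gamma r(u)$. An index $k$ is *active* if $|s_k|>\gamma w_k$ and *inactive* otherwise. The case $|s_k|=\gamma w_k$ is called a *tie*. The Newton direction of [6] is $d=\bar u-u$, where the *Newton point* $\bar u$ is the unique solution of

$$r_k(\bar u)=\operatorname{sgn}(s_k(u))\,w_k\quad(k\text{ active}),\qquad \bar u_k=0\quad(k\text{ inactive}). \tag{5}$$

With $R=I-\gamma M$ and the diagonal indicator matrix $D$ of the active set, this reads $(I-DR)d=-F(u)$. The B-Newton direction of [7] solves the same equation with a possibly different choice of $D_{kk}\in\{0,1\}$ at ties [7, Remark 4.11]. The two directions agree when there are no ties.

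For an affine function of $u$, a dot denotes its value at $\bar u$ minus its value at $u$. For example, $\dot r=-Md$ and $\dot s=Rd$.

The forward-backward envelope [15] can be written as

$$\varphi(u)=\tfrac12\|Ku-f\|^2+\max_{|p_k|\le w_k}\Big\{\langle p,u\rangle-\tfrac\gamma2\|p-r(u)\|^2\Big\}.$$

The maximizer $p$ is the projection of $s(u)/\gamma$ onto the box, and $F=\gamma(p-r)$. Our merit functional is $\Phi=\varsigma\varphi$, with gradient

$$\nabla\Phi(u)=\varsigma\gamma^{-1}RF(u). \tag{6}$$

We set $\Delta=-\langle\nabla\Phi(u),d\rangle$.

**Lemma 2.1.** *With respect to the norm $\|K\cdot\|$, the functional $\Phi$ is $\frac12$-strongly convex and has a $\Lambda$-Lipschitz gradient. Its minimizer is $\hat u$, and*

$$\Delta\ge\frac{\Phi(u)-\Phi(\hat u)}{\Lambda},\qquad \tfrac12\|Kd\|^2\le\Delta\le\|Kd\|^2+\big(\gamma^{-1/2}\|F(u)\|+\|Kd\|\big)^2. \tag{7}$$

*Proof.* For diagonal $0\le D\le I$, let $N_D=\varsigma\gamma^{-1}R(I-DR)$. Then

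$$N_D=\begin{cases}(M-\gamma M^2)+\gamma^{-1}R(I-D)R,&\varsigma=1,\\ (M-\gamma^{-1}I)+\gamma^{-1}RDR,&\varsigma=-1.\end{cases}$$

By (4), the first summand lies between $M/2$ and $M$. Moreover, $N_D\le\gamma^{-1}I$ in the first case and $N_D\le\gamma M^2$ in the second. Hence $M/2\le N_D\le\Lambda M$.

The difference quotients of soft thresholding lie in $[0,1]$. Thus $\nabla\Phi(u)-\nabla\Phi(u')=N_D(u-u')$ for some such $D$, which proves the assertions on $\Phi$.

For the matrix $D$ of the Newton step, we have $N_Dd=-\nabla\Phi(u)$. Therefore

$$\Delta=\langle d,N_Dd\rangle=\langle\nabla\Phi,N_D^{-1}\nabla\Phi\rangle,$$

and both lower bounds follow. For the upper bound, use $(I-D)Rd=-(I-D)(F+\gamma Md)$ if $\varsigma=1$, and $DRd=D(F+d)$ if $\varsigma=-1$. $\square$

### 2.2. Step size rules and the upper bound

Fix $\sigma,\beta\in(0,1)$. We consider two rules for (3).

* **Armijo rule:** $t_j$ is the largest $t\in\{1,\beta,\beta^2,\dots\}$ with $\Phi(u^{(j)}+td^{(j)})\le\Phi(u^{(j)})-\sigma t\Delta_j$.
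* **Exact line search:** $t_j$ minimizes $\Phi(u^{(j)}+td^{(j)})$ over $t>0$.

The following estimate is the usual one for strongly convex functions.

**Proposition 2.2.** *Under (4), both rules give*

$$\|K(u^{(j)}-\hat u)\|^2\le2\Lambda\Big(1-\frac{\beta\sigma(1-\sigma)}{\Lambda^2}\Big)^j\|K(u^{(0)}-\hat u)\|^2.$$

*Proof.* Lemma 2.1 yields $\Phi(u+td)\le\Phi(u)-t\Delta+t^2\Lambda\Delta$. The Armijo step is therefore at least $\beta(1-\sigma)/\Lambda$. By (7), it reduces $\Phi(u)-\Phi(\hat u)$ by the stated factor, and exact line search does at least as well. Finally, $\Phi(u)-\Phi(\hat u)$ lies between $\frac14\|K(u-\hat u)\|^2$ and $\frac\Lambda2\|K(u-\hat u)\|^2$. $\square$

## 3. Steering the Newton directions

Let $\kappa\ge4$ and fix a number $T$ of steps. We specify a problem by $B=M^{-1}$ and a vector $a$, setting $K=B^{-1/2}$ and $f=Ka$. Then

$$u=a-Br.$$

There is a set $\mathcal C$ of *core indices* with a large weight $w$. There are also $T$ *switches* $j=0,\dots,T-1$ with a small weight $\varepsilon$. Switch $j$ will be inactive in step $j$ only.

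### 3.1. Core indices and switches

Let

$$b=\begin{cases}1/(2\mu),&\varsigma=1,\\2/L,&\varsigma=-1,\end{cases}\qquad\chi=\frac1{bL}\le\frac12,\qquad H=\frac\Lambda2=\Big(\frac b\gamma\Big)^{\varsigma}\ge\kappa.$$

Given vectors $c_0,\dots,c_{T-1}\in\mathbb R^{\mathcal C}$, put $B=L^{-1}I+GG^\top$. The row of $G$ for $i\in\mathcal C$ is $\sqrt{b(1-\chi)}\,e_i^\top$, and the row for switch $j$ is $c_j^\top/\sqrt{1-\chi}$. Computing $G^\top G$ gives $\|B\|\le b+2\|\sum_jc_jc_j^\top\|$. Hence

$$\Big\|\sum_jc_jc_j^\top\Big\|\le\frac1{4\mu}\quad\Longrightarrow\quad\mu I\le M\le LI. \tag{8}$$

For the switches, define

$$y_j=r_j+\varepsilon,\qquad\pi_j=s_j+\gamma\varepsilon=u_j+\gamma y_j,\qquad\omega=-\sum_jy_jc_j\in\mathbb R^{\mathcal C}.$$

Switch $j$ is inactive exactly when $0\le\pi_j\le2\gamma\varepsilon$. At the Newton point, $y_j$ equals $0$ if currently $\pi_j<0$, and it equals $2\varepsilon$ if currently $\pi_j>2\gamma\varepsilon$.

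For $i\in\mathcal C$, put $U_i=u_i/\sqrt b$ and $Y_i=\sqrt b\,(w-r_i)$. To treat both cases of (4) at once, let

$$(X,Z,\zeta)=\begin{cases}\big(U,\ Y,\ (1-\chi)^{-1}\big),&\varsigma=1,\\(Y,\ U,\ 1),&\varsigma=-1,\end{cases}\qquad h=HX-Z,\qquad z=Z+\zeta\omega.$$

Note that $1\le\zeta\le2$. The core rows of $u=a-Br$ say that $U-Y-\omega$ is constant. The switch rows say that $u_j+y_j/L-\langle c_j,Y+\omega/(1-\chi)\rangle$ is constant. Together they are equivalent to

$$X-Z=A+\varsigma\omega,\qquad u_j=a_j'-y_j/L+\langle c_j,z\rangle, \tag{9}$$

where $A\in\mathbb R^{\mathcal C}$ and the numbers $a_j'$ can be prescribed freely through $a$. Evaluating $G^\top(r-r')$ shows that, for any two points,

$$\|K(u-u')\|^2=L^{-1}\|r-r'\|^2+(1-\chi)\|z-z'\|^2. \tag{10}$$

None of the quantities $X,Z,\omega$ constructed below depends on $w$. We take $w$ so large that the lower threshold $-\gamma w$ is never reached at a core index. Then

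$$s_i-\gamma w=\varsigma\sqrt{\gamma/H}\;h_i,\qquad F_i=\sqrt{\gamma/H}\;\min\{Z_i,HX_i\}. \tag{11}$$

We call $i$ *free* if $h_i>0$ and *pinned* if $h_i<0$. Let $v$, the *input*, be the value of $\omega$ at the Newton point. By (5) and (9), the core values at the Newton point are

$$(\bar X_i,\bar Z_i)=\begin{cases}(A_i+\varsigma v_i,\ 0),&i\text{ free},\\(0,\ -A_i-\varsigma v_i),&i\text{ pinned}.\end{cases} \tag{12}$$

### 3.2. Realization of prescribed inputs

We now reverse the viewpoint. Prescribe $t\in(0,1)$, a vector $A$, inputs $v^{(0)},\dots,v^{(T-1)}$, and an initial state with $X-Z=A$ and $\omega=0$. These determine the *core trajectory*

$$(X,Z,\omega)^{(j+1)}=(1-t)(X,Z,\omega)^{(j)}+t(\bar X,\bar Z,v)^{(j)}, \tag{13}$$

provided that no $h_i^{(j)}$ vanishes. Define successively

$$\tilde v_j=v^{(j)}+2\varepsilon\sum_{l<j}c_l,\qquad W_j=-\langle\tilde v_j,\dot z^{(j)}\rangle,\qquad\rho_j=\sqrt{LW_j},\qquad c_j=-\frac{\tilde v_j}{\rho_j}, \tag{14}$$

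and $a_j'=-\langle c_j,z^{(j)}\rangle$. Put $y_j^{(l)}=0$ for $l\le j$, and

$$y_j^{(l)}=t\rho_j(1-t)^{l-j-1}+2\varepsilon\big(1-(1-t)^{l-j-1}\big)\qquad(l>j).$$

By (9), the corresponding positions of the switches are

$$\pi_j^{(l)}=(\gamma-L^{-1})\,y_j^{(l)}+\langle c_j,z^{(l)}-z^{(j)}\rangle. \tag{15}$$

**Lemma 3.1.** *Suppose that all $W_j$ are positive and that*

$$\pi_j^{(l)}<0\quad(0\le l<j),\qquad\pi_j^{(l)}>2\gamma\varepsilon\quad(j<l\le T). \tag{16}$$

*Then the iteration (3) with $t_j=t$, started from the prescribed core state and $y=0$, has the values (13) and $y^{(l)}$ for $l\le T$.*

*Proof.* Assume this holds at iterate $j$. Since $\pi_j^{(j)}=0$, switch $j$ is inactive. By (16), earlier switches are active with positive sign and later ones with negative sign.

Consider the point with the $Y$-values from (12) and with $y=(2\varepsilon,\dots,2\varepsilon,\rho_j,0,\dots,0)$. Its value of $\omega$ is $v^{(j)}$ by (14). Hence it has both core values in (12). By (9), its coordinate for switch $j$ is

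$$-\rho_j/L+\langle c_j,\dot z^{(j)}\rangle=-\rho_j/L+W_j/\rho_j=0.$$

The point therefore satisfies (5) and is the Newton point. A step of length $t$ gives the claim at iterate $j+1$. $\square$

## 4. A slowly convergent iteration

Most of the error will sit in pinned indices, where the Newton direction does not reduce it. Such an index becomes free once every $P$ steps, and an input pins it again at once. In each step, one index is released permanently. The motion of the released indices keeps $W_j$ positive.

### 4.1. The construction

Choose $t>0$, a positive integer $P$ and positive numbers $m$ and $x_-\le x_+$ with

$$P\le\min\Big\{\frac1t,\frac H3\Big\},\qquad\delta:=\max\Big\{\frac1{x_-},\ \frac{x_+}m,\ \frac mP,\ \frac{x_+}{tm\kappa}\Big\}\le\delta_0. \tag{17}$$

Here $\delta_0$ is a sufficiently small absolute constant. It follows that $t$, $1/P$, $1/m$ and $1/\kappa$ are at most $\delta$. The construction also depends on arbitrary *controls* $x_0,\dots,x_{T-1}\in[x_-,x_+]$.

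In this section and in Lemma 5.1, the constants $c$ and $C$, and those in $O(\delta)$, are absolute. Constants in $O(\varepsilon)$ may depend on everything except $\varepsilon$, $w$ and the controls. We choose $\varepsilon$ after the parameters in (17), small enough to absorb these terms, and we choose $w$ last.

Put $Q=\lfloor1/t\rfloor$ and $q=1-tm/P$. Then

$$tQ\ge0.9,\qquad(1-t)^Q\le\tfrac12,\qquad(1-t)^{2Q}\ge\tfrac19,\qquad q^{-2Q}\le2.$$

The core consists of two families:

* *storage indices* $i=1-2Q,\dots,i_{\max}$ with $A_i=(tm\,q^i)^{1/2}$, where $i_{\max}$ is the least integer with $q^{i_{\max}-T}\le\frac14$;
* *brakes* $j^*$, for $j=0,\dots,T-1$, with $A_{j^*}=0$.

Write $i^+=\max\{i,0\}$, and define the sets of storage indices

$$\mathcal R_j=\{i>j:\ i\equiv j\bmod P\},\qquad\mathcal D_j=\{i:\ j-2Q<i\le j-Q\}.$$

Summing geometric series and using $q^{-P}-1\ge P(1-q)=tm$, we obtain for $0\le j\le T$

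$$\begin{gathered}\sum_iA_i^2\le2P,\qquad\tfrac12Pq^j\le\sum_{i>j}A_i^2\le Pq^j,\\ \sum_{i\in\mathcal R_j}A_i^2\le q^j,\qquad\sum_{i\in\mathcal D_j}A_i^2(1-t)^{j-i^+}\ge\frac{mq^j}{10}.\end{gathered} \tag{18}$$

For $i\ge1$ and $0\le j\le i$, we shall enforce

$$h_i^{(j)}=A_i\big(1-(1-t)^{1/2-\ell}\big),\qquad\ell=(i-j)\bmod P\in\{0,\dots,P-1\}. \tag{19}$$

This value lies in $(0,tA_i)$ if $\ell=0$, and in $[-2tPA_i,0)$ otherwise.

**Initial state.** For $i\ge1$, take $h_i^{(0)}$ from (19). For $i\le0$, take $h_i^{(0)}=A_i$. In both cases set $X_i=(h_i^{(0)}-A_i)/(H-1)$ and $Z_i=X_i-A_i$. Each brake starts at $X=Z=\varepsilon$ and is therefore free.

**Inputs.** Let $\Omega_j=x_jq^j$. The vector $v^{(j)}$ vanishes except for the following entries.

1. For $i\in\mathcal R_j$, choose $v_i^{(j)}$ so that $(1-t)h_i^{(j)}+tH(A_i+\varsigma v_i^{(j)})$ equals the value (19) for $\ell=P-1$.
2. For $i\in\mathcal D_j$, put $v_i^{(j)}=-\eta_jA_i$, where $\eta_j\sum_{i\in\mathcal D_j}A_i^2(1-t)^{j-i^+}=\Omega_j$.
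3. Put $v^{(j)}_{j^*}=-\varsigma\sqrt{\Omega_j/10}$.

In the first case, $|A_i+\varsigma v_i^{(j)}|\le3PA_i/H\le A_i$, so $|v_i^{(j)}|\le2A_i$. In the second case, (18) gives $\eta_j\le10x_j/m\le10\delta$.

A pinned storage index has no input, so its value of $h$ at the Newton point is $A_i$. This fact and the first rule prove (19) by induction. From step $i^+$ on, index $i$ stays free, because $A_i+\varsigma v_i>0$.

Brake $j^*$ is free and of size $O(\varepsilon)$ up to iterate $j$. Afterwards it is pinned and its Newton values vanish. For $l>j$ this gives

$$X_{j^*}^{(l)}=-t(1-t)^{l-j-1}\sqrt{\Omega_j/10}+O(\varepsilon),\qquad z_{j^*}^{(l)}=\zeta t(1-t)^{l-j-1}v_{j^*}^{(j)}+O(\varepsilon). \tag{20}$$

### 4.2. Verification

Put $g_i(j)=-(1-t)^{\max\{j-i^+,0\}}$.

**Lemma 4.1.** *The following hold for every storage index $i$.*

(i) *For $j\le i^+$, we have $|X_i|+|Z_i+A_i|+|\omega_i|\le CA_i/P$.*

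(ii) *For all $j$, we have $z_i^{(j)}=A_i(g_i(j)+O(\delta))$ and $|\dot Z_i|+|\dot\omega_i|\le CA_i$.*

(iii) *For $j\ge i^+$, we have $\dot z_i^{(j)}=A_i\big((1-t)^{j-i^+}+O(\delta)\big)$ and $|\dot Z_i|+|\dot\omega_i|\le CA_i(1-t)^{j-i^+}$.*

*Proof.* Initially, $|Z_i+A_i|\le3A_i/(H-1)$. Each step multiplies $Z_i+A_i$ by $1-t$ and adds $tA_i$ if $i$ is free. Before the release, the free steps are $P$ steps apart. Their total contribution is at most

$$\frac{tA_i}{1-(1-t)^P}\le\frac{2A_i}{P}.$$

Since $X_i=(h_i+Z_i)/H$ and $\varsigma\omega_i=X_i-Z_i-A_i$, assertion (i) follows.

After the release, $Z_i$ is multiplied by $1-t$ in each step. The inputs are at most $10\delta A_i$ in modulus, so $|\omega_i|\le C\delta A_i$. The inputs cease at step $i+2Q$, and from then on $\omega_i$ decays by the same factor. Now (ii) and (iii) follow from (12), $\dot\omega=v-\omega$ and $z=Z+\zeta\omega$. $\square$

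**Lemma 4.2.** *We have $0.7\,\Omega_j\le W_j\le\Omega_j$, and (16) holds.*

*Proof.* Fix $l\ne j$ and let $\theta=\min\{1,t|l-j|\}$. We evaluate

$$\Xi:=-\langle v^{(j)},z^{(l)}-z^{(j)}\rangle.$$

By Lemma 4.1(ii), $|z_i^{(l)}-z_i^{(j)}|\le CA_i\theta$ for all storage indices. The contribution of $\mathcal R_j$ is thus at most $Cq^j\theta\le C\delta\Omega_j\theta$ in modulus.

For $i\in\mathcal D_j$ we have

$$z_i^{(l)}-z_i^{(j)}=A_i\big(g_i(l)-g_i(j)+O(\delta)\theta\big).$$

If $|l-j|\le Q$, then $l\ge i^+$, and this follows by summing (iii). Otherwise $\theta=1$, and it follows from (ii). The main term satisfies

$$g_i(l)-g_i(j)=(1-t)^{j-i^+}\big(1-(1-t)^{l-j}\big)\quad(l>j),$$

$$g_i(l)-g_i(j)\le-\tfrac12\theta(1-t)^{j-i^+}\quad(l<j).$$

For $l<i^+$, the last inequality uses $(1-t)^Q\le\frac12$. Adding the contribution (20) of the brake, we find

$$\begin{aligned}\Xi&=\Omega_j\Big(1-(1-t)^{l-j}-\tfrac\zeta{10}\,t(1-t)^{l-j-1}+O(\delta)\theta\Big),&&l>j,\\ \Xi&\le-\tfrac14\Omega_j\theta,&&l<j.\end{aligned} \tag{21}$$

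Suppose that the bounds on $W_0,\dots,W_{j-1}$ are known. Then $c_0,\dots,c_{j-1}$ are bounded uniformly in $\varepsilon$ and the controls, so $\tilde v_j=v^{(j)}+O(\varepsilon)$. Taking $l=j+1$ in (21) gives

$$W_j=\Omega_j\big(1-\zeta/10+O(\delta)\big).$$

This proves the bounds on $W_j$ by induction.

For $l<j$, (15) gives $\rho_j\pi_j^{(l)}=\Xi+O(\varepsilon)<0$. For $l>j$, it gives

$$\rho_j\pi_j^{(l)}=\Xi+(\gamma L-1)\,t(1-t)^{l-j-1}W_j+O(\varepsilon).$$

For $l=j+1$, the right-hand side equals $\gamma LtW_j+O(\varepsilon)$. For $l\ge j+2$, it is at least

$$\Omega_j\big(1-(1-t)^{l-j-1}-C\delta\theta\big)\ge\tfrac14\Omega_j\theta.$$

Both values exceed $2\gamma\varepsilon\rho_j$ when $\varepsilon$ is small. $\square$

The next lemma shows that the switches do not spoil the condition number, however large $T$ is.

**Lemma 4.3.** *The constructed matrix satisfies $\mu I\le M\le LI$.*

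*Proof.* Split the matrix with columns $v^{(j)}/\sqrt{W_j}$ into three parts, according to the three kinds of input. Recall that the squared spectral norm is at most the product of the largest absolute row sum and the largest absolute column sum.

The first part has entries of modulus at most $C\sqrt{tm}\,q^{(i-j)/2}$, located at $i-j\in\{P,2P,\dots\}$. Since $q^{-P/2}-1\ge tm/2$, its row and column sums are at most $C/\sqrt{tm}$.

The second part has entries of modulus at most $C\sqrt{x_+t/m}$, with at most $Q$ of them in each row and column. The third part has orthogonal columns of norm at most one. Altogether,

$$L\,\Big\|\sum_jc_jc_j^\top\Big\|\le C\Big(1+\frac{x_+}{tm}\Big)+O(\varepsilon)\le C\delta\kappa\le\frac\kappa4,$$

and (8) applies. $\square$

**Proposition 4.4.** *Under (17), for every choice of controls, the iteration (3) with $t_j=t$ satisfies*

$$\|K(u^{(j)}-\hat u)\|^2\ge c\,q^j\,\|K(u^{(0)}-\hat u)\|^2>0,\qquad0\le j\le T.$$

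*Proof.* By Lemmas 3.1 and 4.2, the iteration follows the constructed trajectory.

At $\hat u$ we have $0\le\hat y_j\le2\varepsilon$, and hence $\hat\omega=O(\varepsilon)$. Given $\hat\omega$, the optimality condition at a core index has a unique solution. For large $w$ it is described by

$$\hat X_i,\hat Z_i\ge0,\qquad\hat X_i\hat Z_i=0,\qquad\hat X_i-\hat Z_i=A_i+\varsigma\hat\omega_i.$$

Thus $\hat X=A+O(\varepsilon)$, while $\hat Z$ and $\hat z$ are $O(\varepsilon)$.

By (10), (18) and Lemma 4.1, the squared error at iterate $j$ is at least $c\sum_{i>j}A_i^2\ge cPq^j/2$. At iterate $0$ it is at most $C\sum_iA_i^2\le2CP$. $\square$

## 5. Lower bounds for the damped iteration

### 5.1. Prescribing the outcome of the line search

For the iteration of Section 4, put

$$\psi_j(\tau)=\Phi(u^{(j)}+\tau d^{(j)}),\qquad E_j=\frac{H\Omega_j}{10}+\gamma\rho_j^2.$$

Since $\gamma L\le2H$, Lemma 4.2 gives

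$$0.1\,Hx_jq^j\le E_j\le2.1\,Hx_jq^j. \tag{22}$$

We show that $E_j$ is essentially the curvature seen by the line search.

**Lemma 5.1.** *Let $P=Q$, $t\le\beta$ and $\alpha\in(0,1)$. There are absolute constants $c_1\in(0,1)$ and $C_1$ such that*

$$c_1mq^j\le\Delta_j\le\frac{C_1}\alpha\,mq^j+(1+\alpha)\sum_{l<j}t^2(1-t)^{2(j-l-1)}E_l, \tag{23}$$

$$|\psi_j'(\tau)+\Delta_j-\tau E_j|\le C_1\beta^{-1}\delta\,\Delta_j\qquad(0\le\tau\le t/\beta). \tag{24}$$

*Moreover, $\Delta_j$, $E_j$ and $\psi_j'(t)$ are continuous functions of $x_0,\dots,x_j$ and do not depend on later controls.*

*Proof.* We first estimate $\|Kd^{(j)}\|^2$ by (10). On $\mathcal D_j$ we have $\dot z_i\ge A_i/10$, which gives a lower bound $cmq^j$.

For the upper bound, a core index contributes at most $C(\dot Z_i^2+\dot\omega_i^2)$. By Lemma 4.1 and (18), the storage indices $i>j$ contribute at most $Cq^j$. Since $q\ge1-t$, the released indices contribute at most

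$$C\sum_{i\le j}A_i^2(1-t)^{2(j-i^+)}\le Cmq^j.$$

The brakes and switches contribute at most

$$C\Omega_j+C\sum_{l<j}t^2(1-t)^{2(j-l-1)}\Omega_l+O(\varepsilon)\le Cx_+q^j.$$

Hence $cmq^j\le\|Kd^{(j)}\|^2\le Cmq^j$.

Next consider $\gamma^{-1}\|F(u^{(j)})\|^2$. For $i>j$, both $|Z_i|$ and $|HX_i|$ are at most $CA_i$. For the released indices, the minimum in (11) is $Z_i$. The storage indices therefore contribute at most $Cmq^j$. By (20) and $F_l=-\gamma y_l+O(\varepsilon)$, brake $l^*$ and switch $l$ together contribute

$$t^2(1-t)^{2(j-l-1)}E_l+O(\varepsilon)$$

if $l<j$, and $O(\varepsilon)$ otherwise. Now (7) and Young's inequality prove (23).

To prove (24), let $e(\tau)=F(u^{(j)}+\tau d^{(j)})-(1-\tau)F(u^{(j)})$. By (6),

$$\psi_j'(\tau)=-(1-\tau)\Delta_j+\varsigma\gamma^{-1}\sum_ke_k(\tau)\dot s_k.$$

By (11), a core index contributes to the sum only after $h_i$ has changed sign. Its contribution is then $-|h_i+\tau\dot h_i|\,\dot h_i/H$, which has modulus at most $\tau\dot h_i^2/H$. We go through all indices.

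* Released storage indices, and brakes other than $j^*$, do not change sign for $\tau\le1$.
* Pinned storage indices have $|\dot h_i|\le3A_i$, and those in $\mathcal R_j$ have $|\dot h_i|\le3PA_i$. Together they contribute at most $9\tau(P+P^2)q^j/H\le6q^j/\beta$ in modulus.
* Brake $j^*$ contributes $\tau H\Omega_j/10+O(\varepsilon)$.
* Switch $j$ has $e_j=-\gamma\tau\rho_j+O(\varepsilon)$ and $\dot s_j=\gamma\rho_j$. It contributes $-\varsigma\tau\gamma\rho_j^2+O(\varepsilon)$. For $\varsigma=-1$, this is the second term of $\tau E_j$. For $\varsigma=1$, it differs from that term by at most $\tau W_j+O(\varepsilon)$.
* Every other switch has $|e_l|\le2\gamma\varepsilon$ and contributes $O(\varepsilon)$.

The left-hand side of (24) is thus at most

$$\tau\Delta_j+\tau x_+q^j+6q^j/\beta+O(\varepsilon).$$

The lower bound in (23) now gives (24).

Finally, switches $l>j$ have $F_l=0$ on the whole segment from $u^{(j)}$ to $u^{(j+1)}$. They do not enter $\psi_j'=\varsigma\gamma^{-1}\langle F,\dot s\rangle$ on $[0,t]$. All other terms are determined continuously by $x_0,\dots,x_j$ through (13)–(15). $\square$

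**Proposition 5.2.** *For either rule of Section 2.2 and $\kappa\ge\kappa_0(\sigma,\beta)$, the parameters and controls can be chosen so that the rule returns $t_j=t$ for all $j<T$, and*

$$1-q\le C(\sigma,\beta)\,\kappa^{-3/2}\Lambda^{-1/2}.$$

*For the Armijo rule, all tests are decided by strict inequalities.*

*Proof.* Let $\vartheta=(1-\sigma)(1+\beta)$ for the Armijo rule, and $\vartheta=1$ for exact line search. Since $\vartheta<2$, we can choose first $\alpha\in(0,\frac12(1-\sigma)(1-\beta))$ and then $\Gamma\ge1$ such that

$$(\vartheta+\alpha)\Big(\frac{C_1}\alpha+\frac{(1+\alpha)\Gamma}{2-2\alpha}\Big)\le\Gamma. \tag{25}$$

Let $\delta_1=\min\{\delta_0,\alpha,\beta,\alpha\beta/C_1\}$.

*Choice of parameters.* With constants $m_0$ and $C_2\ge3$ to be fixed, let $t$ be a power of $\beta$ such that $\nu:=tH$ satisfies

$$C_2\sqrt{H/\kappa}\le\nu\le\beta^{-1}C_2\sqrt{H/\kappa}.$$

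Set

$$P=Q,\qquad m=m_0\nu,\qquad x_-=c_1\vartheta m_0/5,\qquad x_+=20\Gamma m_0.$$

Since $H\ge\kappa$, we have $P\le H/3$ and $t\le C_2/(\beta\kappa)$. For large $\kappa$, moreover,

$$\frac{x_+}m\le\frac{20\Gamma}{C_2},\qquad\frac{x_+}{tm\kappa}\le\frac{20\Gamma}{C_2^2},\qquad\frac mP\le\frac{2m_0C_2^2}{\beta^2\kappa}.$$

Choosing $m_0$, $C_2$ and $\kappa_0$ large, in this order, gives (17) with $\delta\le\delta_1$. The bound on $1-q$ follows from $1-q\le2m_0\nu^3/H^2$.

*Choice of controls.* We select $x_0,x_1,\dots$ successively and maintain $tE_l\le\Gamma mq^l$. Suppose that this holds for $l<j$. We have

$$\sum_{l<j}t(1-t)^{2(j-l-1)}q^{l-j}\le\frac1{2-t-m/P}\le\frac1{2-2\alpha}.$$

Hence (23) and (25) show that, for every $x_j\in[x_-,x_+]$,

$$(\vartheta+\alpha)\Delta_j\le\Gamma mq^j. \tag{26}$$

Here the later controls may be completed arbitrarily, since $\Delta_j$ does not depend on them.

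By (22), (23) and (26), the ratio $tE_j/\Delta_j$ is less than $\vartheta/2$ at $x_j=x_-$. It is at least $2(\vartheta+\alpha)$ at $x_j=x_+$. Also, the right-hand side of (24) is at most $\alpha\Delta_j$.

For exact line search, it follows that $\psi_j'(t)$ changes sign as $x_j$ runs through $[x_-,x_+]$. Choose $x_j$ with $\psi_j'(t)=0$. Strict convexity gives $t_j=t$, and (24) gives $tE_j\le(1+\alpha)\Delta_j$.

For the Armijo rule, choose $x_j$ with $tE_j=\vartheta\Delta_j$. Integrating (24) yields

$$\frac{\psi_j(0)-\psi_j(t)}{t\Delta_j}\ge1-\frac\vartheta2-\alpha>\sigma,\qquad\frac{\psi_j(0)-\psi_j(t/\beta)}{(t/\beta)\Delta_j}\le1-\frac\vartheta{2\beta}+\alpha<\sigma.$$

Thus $t$ is accepted and $t/\beta$ is rejected. By convexity, all larger trial steps are rejected as well.

In both cases (26) gives $tE_j\le\Gamma mq^j$, which completes the induction. $\square$

The construction has one tie per step and uses two different weights. Neither feature is essential.

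**Lemma 5.3.** *The instances of Propositions 4.4 and 5.2 can be modified so that all weights equal one and $u^{(0)},\dots,u^{(T-1)}$ have no ties. The spectral bounds are preserved, and so is the estimate of Proposition 4.4, with $c/2$ in place of $c$.*

*Proof.* We remove the ties in the order $j=T-1,\dots,0$. Increase $a_j'$ slightly while keeping $r^{(0)}$ fixed. This leaves $r^{(0)},\dots,r^{(j-1)}$ unchanged.

If $j=0$, or if the step size is constant or chosen by the Armijo rule, then $r^{(j)}$ is unchanged too. Hence $0<\pi_j^{(j)}<2\gamma\varepsilon$. For exact line search and $j\ge1$, switch $j$ now becomes inactive slightly before $\tau=t$ on the preceding search line. There $\psi_{j-1}'<0$, so the new minimizer lies slightly beyond this point. Again $0<\pi_j^{(j)}<2\gamma\varepsilon$.

The active set at iterate $j$ is unchanged, and the later iterates have no ties. All of them, and $\hat u$, therefore move continuously with the perturbation.

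For the weights, we may take $w/\varepsilon$ to be an integer. Replace each core index by $(w/\varepsilon)^2$ copies. Let $V$ be the isometry that assigns the value $\varepsilon u_i/w$ to each copy and leaves the switches unchanged. Use the matrix $VMV^\top+\mu(I-VV^\top)$, the vector $Va$, the starting vector $Vu^{(0)}$ and the weight $\varepsilon$ throughout. Then $r$, $s$, the Newton points and the minimizer are all mapped by $V$, and the values of $\Phi$ are preserved. Finally, divide the data, the weights and the starting vector by $\varepsilon$. $\square$

### 5.2. The main results

We now drop the standing assumption (4), and set $\varsigma=1$ for $\gamma<1/L$ and $\varsigma=-1$ for $\gamma>1/\mu$.

**Theorem 5.4.** *Let $\sigma,\beta\in(0,1)$. There are positive constants $\kappa_0,c,C$, depending only on $\sigma$ and $\beta$, with the following property. Let $\kappa=L/\mu\ge\kappa_0$, let $\gamma<1/L$ or $\gamma>1/\mu$, and let $T\in\mathbb N$. Fix the Armijo rule or exact line search for $\Phi$. Then there are a problem (1) with $\mu I\le K^\top K\le LI$ and $w_k\equiv1$, and a vector $u^{(0)}\ne\hat u$, such that*

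$$\|K(u^{(j)}-\hat u)\|\ \ge\ c\,\exp\Big(-\frac{Cj}{\kappa^{3/2}\Lambda^{1/2}}\Big)\,\|K(u^{(0)}-\hat u)\|,\qquad0\le j\le T. \tag{27}$$

*There are no ties in the first $T$ steps, so the semismooth and B-semismooth directions coincide. The estimate persists under sufficiently small perturbations of $K$, $f$, $w$ and $u^{(0)}$.*

*Proof.* If (4) fails, replace $L$ by $L/2$ when $\gamma<1/L$, and $\mu$ by $2\mu$ when $\gamma>1/\mu$. This shrinks the class of problems, halves $\kappa$ and leaves $\Lambda$ unchanged. Now combine Lemma 4.3, Propositions 4.4 and 5.2, and Lemma 5.3.

There are no ties, and all Armijo tests are strict. The first $T$ steps therefore depend continuously on the data, which proves the last assertion after decreasing $c$. $\square$

Let $N(\mathrm{tol})$ be the number of steps needed to reach $\|K(u^{(j)}-\hat u)\|\le\mathrm{tol}\,\|K(u^{(0)}-\hat u)\|$ in the worst case. The supremum is taken over all dimensions, all problems with $\mu I\le K^\top K\le LI$, and all starting vectors.

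**Corollary 5.5.** *For either rule, sufficiently large $\kappa$ and $0<\mathrm{tol}\le1/\kappa$, we have*

$$N(\mathrm{tol})\ge c\,\kappa^2\log(1/\mathrm{tol})\qquad\text{for every }\gamma\notin[1/L,1/\mu].$$

*For $\gamma=1/(2L)$ and $\gamma=2/\mu$, we also have $N(\mathrm{tol})\le C\kappa^2\log(1/\mathrm{tol})$. The constants depend only on $\sigma$ and $\beta$.*

*Proof.* The lower bound follows from (27), because $\Lambda\ge\kappa$. The upper bound is Proposition 2.2 with $\Lambda=2\kappa$. $\square$

For small $\gamma$, dispensing with the line search does not help.

**Theorem 5.6.** *There are absolute positive constants $\kappa_0,c,C$ with the following property. Let $\kappa\ge\kappa_0$, $\gamma<1/L$, $t\in(0,1]$ and $T\in\mathbb N$. Then there are a problem (1) with $\mu I\le K^\top K\le LI$ and $w_k\equiv1$, and a vector $u^{(0)}\ne\hat u$, for which (3) with $t_j\equiv t$ satisfies*

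$$\|K(u^{(j)}-\hat u)\|\ge c\,e^{-Cj/(\kappa\Lambda)}\,\|K(u^{(0)}-\hat u)\|,\qquad0\le j\le T.$$

*Proof.* As before, we may assume (4). Put $P=\lfloor H/3\rfloor$.

If $t>2/\Lambda$, we use a damped version of the cycle in [7, Section 2.2]. Take $n=1$, $K=\sqrt\mu$ and $f=0$. The two points $\pm t/((2-t)\mu)$ are active because $t>2\gamma\mu$, and the iteration exchanges them.

If $\delta_0^{-3}/(\kappa P)\le t\le2/\Lambda$, take $x_\pm=1/\delta_0$ and $m=\delta_0^{-2}/(t\kappa)$. Since $t\kappa\le1$, condition (17) holds, and $1-q=\delta_0^{-2}/(\kappa P)$. Lemma 4.3, Proposition 4.4 and Lemma 5.3 give the claim.

For smaller $t$, take a scalar problem with $\hat u>0$ and start close to $\hat u$. Each step then multiplies the error by exactly $1-t$. $\square$

### 5.3. The dual Newton iteration

For the Lasso and a zero multiplier, the inner problem of the augmented Lagrangian method [9] is to minimize

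$$\Psi(\xi)=\tfrac12\|\xi\|^2+\langle g,\xi\rangle+\tfrac\gamma2\|S_w(K_0^\top\xi)\|^2.$$

The Newton matrix is $I+\gamma K_0DK_0^\top$, where $D$ indicates the indices with $|(K_0^\top\xi)_k|>w_k$.

**Corollary 5.7.** *Consider this Newton method with exact linear solves, and with the Armijo rule or exact line search for $\Psi$. Let $\bar\kappa$ be sufficiently large and $0<\mathrm{tol}\le1/\bar\kappa$. Over all problems with $1+\gamma\|K_0\|^2\le\bar\kappa$ and all starting vectors, the worst-case number of steps needed to reduce $\|\xi-\hat\xi\|$ by the factor $\mathrm{tol}$ is of exact order $\bar\kappa^2\log(1/\mathrm{tol})$.*

*Proof.* All generalized Hessians of $\Psi$ lie between $I$ and $\bar\kappa I$. The proof of Proposition 2.2 therefore gives the upper bound.

For the lower bound, apply Theorem 5.4 with $\mu=2/\gamma$ and $L=\bar\kappa/\gamma$. Put

$$K_0=(M-\gamma^{-1}I)^{1/2},\qquad g=K_0^{-1}K^\top f,\qquad\xi=K_0u-g.$$

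Then $s(u)/\gamma=-K_0^\top\xi$, and substitution gives $\Phi(u)=\Psi(\xi)+\text{const}$. Moreover, $N_D=K_0^\top(I+\gamma K_0DK_0^\top)K_0$. The two iterations thus correspond step by step. Finally, $\|\xi-\hat\xi\|^2$ lies between $\frac12\|K(u-\hat u)\|^2$ and $\|K(u-\hat u)\|^2$. $\square$

## 6. Discussion

The standard analysis of the damped semismooth Newton method loses one factor $\kappa$ through short steps and another through poor directions. We have shown that both losses can occur together, over arbitrarily many consecutive steps, in a Lasso problem with a single regularization parameter. With the envelope line searches considered here, damping secures global convergence but does not retain the worst-case efficiency of ISTA. This gives a quantitative reason to combine Newton steps with shrinkage steps, as in [11, 16], or to regularize the Newton systems, as in [1]. Our lower bound does not cover those methods.

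The examples depend on $\gamma$, on the step size rule and on $T$. For $\gamma=1/(2L)$ or $\gamma=2/\mu$, the version with two weights has $O(T+\kappa^2)$ unknowns, and passing to constant weights increases the dimension. The examples form an open set, which may be very small. They do not conflict with the low iteration counts observed in [6, 7, 9].

The present analysis leaves open the exact dependence on $\Lambda$ when $\Lambda\gg\kappa$. It also leaves open whether randomized step sizes can improve the exponent two, since the construction relies on knowing where each step ends.

## References

[1] Alphonse A, Dvurechensky P and Sirotenko C 2026 Skip the Hessian, keep the rates: globalized semismooth Newton with lazy Hessian updates, arXiv:2602.08069

[2] Ben Gharbia I and Gilbert J Ch 2012 Nonconvergence of the plain Newton-min algorithm for linear complementarity problems with a P-matrix *Math. Program.* **134** 349–364

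[3] Cartis C, Gould N I M and Toint Ph L 2010 On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems *SIAM J. Optim.* **20** 2833–2852

[4] Daubechies I, Defrise M and De Mol C 2004 An iterative thresholding algorithm for linear inverse problems with a sparsity constraint *Comm. Pure Appl. Math.* **57** 1413–1457

[5] Dussault J-P, Frappier M and Gilbert J Ch 2019 A lower bound on the iterative complexity of the Harker and Pang globalization technique of the Newton-min algorithm for solving the linear complementarity problem *EURO J. Comput. Optim.* **7** 359–380

[6] Griesse R and Lorenz D A 2008 A semismooth Newton method for Tikhonov functionals with sparsity constraints *Inverse Problems* **24** 035007

[7] Hans E and Raasch T 2015 Global convergence of damped semismooth Newton methods for $\ell_1$ Tikhonov regularization *Inverse Problems* **31** 025005

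[8] Hans E and Raasch T 2015 A globally convergent and locally quadratically convergent modified B-semismooth Newton method for $\ell_1$-penalized minimization, arXiv:1508.03448

[9] Li X, Sun D and Toh K-C 2018 A highly efficient semismooth Newton augmented Lagrangian method for solving Lasso problems *SIAM J. Optim.* **28** 433–458

[10] Mairal J and Yu B 2012 Complexity analysis of the Lasso regularization path, arXiv:1205.0079

[11] Milzarek A and Ulbrich M 2014 A semismooth Newton method with multidimensional filter globalization for $l_1$-optimization *SIAM J. Optim.* **24** 298–333

[12] Nemirovsky A S and Yudin D B 1983 *Problem Complexity and Method Efficiency in Optimization* (New York: Wiley)

[13] Nesterov Yu 2013 Gradient methods for minimizing composite functions *Math. Program.* **140** 125–161

[14] Papadopoulos I P A and Hintermüller M 2026 Mesh-dependent iteration count growth in primal-dual active set strategies, arXiv:2607.26622

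[15] Patrinos P and Bemporad A 2013 Proximal Newton methods for convex composite optimization *Proc. 52nd IEEE Conf. on Decision and Control* 2358–2363

[16] Patrinos P, Stella L and Bemporad A 2014 Forward-backward truncated Newton methods for convex composite optimization, arXiv:1402.6655

[17] Wachsmuth D 2025 A globalized inexact semismooth Newton method for strongly convex optimal control problems, arXiv:2503.21612
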